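# Small Decision Trees Find Nearly the Best Expert: The Size–Cost Trade-off for Explainable k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a precomputed questionnaire must be to match a user with a nearly best one of $k$ experts under squared loss. The questionnaire is a decision tree in which each question compares one rating with a threshold and each leaf names an expert. Equivalently, it is an explainable $k$-means clustering that may have more than $k$ leaves. For fixed $\rho\in(0,1]$ and large $k$, we construct a random tree with $k^{1+\rho}$ leaves in expectation whose expected loss, for every user, is $O(1/\rho^2)$ times that of the best expert. This ratio is optimal up to a constant factor. For fixed small $\epsilon$ and large $k$, we obtain ratio $1+\epsilon$ with $k^{O(\epsilon^{-2}\log^3(2/\epsilon))}$ leaves in expectation, and show that $k^{\Omega(\epsilon^{-2})}$ leaves can be necessary. The upper bounds do not depend on the number of items. To our knowledge, the best previous ratio for trees of size polynomial in $k$ was $O(\log^2k\log\log k)$, attained with $2k$ leaves. We show that this many leaves can force a ratio of $\Omega(\log^2k)$.

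**Keywords:** collaborative filtering, decision tree induction, explainable clustering, $k$-means, approximation algorithms

## 1. Introduction

A recommender system can learn about a new user by asking for some ratings and then finding a similar *expert*, whose ratings are all known. Dasgupta, Lee and Long (2003) gave a theoretical treatment of this process, and proposed cluster centers as one source of experts. Their algorithm gives each expert a quota of loss and discards the expert when the quota is used up. They closed by asking whether their ideas could help with decision tree induction.

In this paper, we show that quotas do help. A questionnaire can be prepared in advance as a decision tree and judged by squared error (Golbandi et al., 2011). Such a tree produces each question instantly and can be inspected, but it has to be stored. Tolerating misleading answers makes it grow, because the same expert must be kept on many branches. We determine how much accuracy a tree of a given size can provide.

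Let $X$ be a finite set of items. Users and experts are functions from $X$ to $\mathbf R$, and the loss of expert $f$ for user $g$ is
$$d(g,f)=\|g-f\|^2=\sum_{x\in X}(g(x)-f(x))^2.$$
We are given a set $F$ of $k\ge2$ experts, and write $d(g,F)=\min_{f\in F}d(g,f)$. A *threshold tree* $T$ asks questions of the form "is $g(x)>\theta$?" and has an element of $F$ at each leaf. We write $T(g)$ for the expert that $g$ reaches. A random tree has *ratio* $\alpha$ if
$$\mathbf E\,d(g,T(g))\le\alpha\,d(g,F)\qquad\text{for every }g.$$
We assume nothing about the separation of the experts or about $d(g,F)$.

For a population of users, that is, a finitely supported distribution, one may instead seek a single good tree. Let $\mathrm{price}(k,L)$ be the least $\alpha$ such that, for every $X$, every set $F$ of $k$ experts and every population, some tree with at most $L$ leaves has average loss at most $\alpha$ times the average of $d(g,F)$.

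When $F$ is a set of $k$-means centers, this is the explainable clustering problem of Dasgupta et al. (2020), who proved that $\mathrm{price}(k,k)=O(k^2)$. With $k$ leaves, the price is now known to be $\Omega(k)$ (Gamlath et al., 2021; Esfandiari et al., 2022) and $O(k\log\log k)$ (Gupta et al., 2023). Frost et al. (2020) proposed adding leaves while keeping $k$ labels, and found experimentally that this recovers much of the lost accuracy. The closest earlier result is due to Makarychev and Shan (2022). They achieved ratio $O(\delta^{-1}\log^2k\log\log k)$ with $(1+\delta)k$ leaves in expectation, for $\delta\in(0,1)$. To our knowledge, it has remained open whether any polynomial number of leaves gives a constant ratio in arbitrary dimension.

Our first result is that, for large $k$ and $\log^{12}k\le D\le k$,
$$\mathrm{price}(k,kD)=\Theta\!\left(\Big(\frac{\log k}{\log D}\Big)^2\right).$$
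In particular, the price with $k^{1+\rho}$ leaves is $\Theta(1/\rho^2)$ for fixed $\rho\in(0,1]$ and large $k$. The lower bound holds down to $D=2$. Thus, for constant $\delta$, the ratio of Makarychev and Shan is optimal up to the factor $\log\log k$.

Next, we show that a polynomial number of leaves removes the price almost entirely. For every fixed $\epsilon\in(0,1]$ and large $k$, ratio $1+\epsilon$ is achieved with
$$k^{O(\epsilon^{-2}\log^3(2/\epsilon))}$$
leaves in expectation. For small $\epsilon$, the exponent is optimal up to its logarithmic factor.

This result also says something about nearest neighbor search. The classical polynomial-space structures for $(1+\epsilon)$-approximate search (Indyk and Motwani, 1998; Kushilevitz et al., 1998) combine many coordinates in each measurement. We show that, for a guarantee in expectation, a single descent in an axis-parallel tree of polynomial size is enough. Herold et al. (2025) gave structures that read only $\tilde O(k)$ coordinates and yield a constant ratio for $k$-means, but those structures are not decision trees.

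Our trees are built from $F$ alone. For fixed $\epsilon$, the expected number of real arithmetic operations and random draws is polynomial in $k$ and $|X|$, and each user answers $O(k\log k)$ questions in expectation. In the worst case, $\Omega(k)$ questions are needed for any finite ratio: if $F$ consists of the $k$ standard basis vectors, each question splits off at most one of them. Unlike Dasgupta, Lee and Long, we do not compare the number of questions with the optimum for the particular $F$.

Several ingredients come from earlier work. Measuring thresholds from a median, favoring thresholds far from it, and sending nearby centers to both children are ideas of Makarychev and Shan (2022). Controlling replication through a power of the node size follows Indyk (2001). We also use exponential weights (Littlestone and Warmuth, 1994), weight conservation as in searching with lies (Rivest et al., 1980), and weight updates driven by sampled coordinates (Clarkson et al., 2012).

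The main new idea is to ask unbalanced questions less often, in inverse proportion to the information that a rare answer would carry. The penalties for such questions are scaled up to compensate. The cost of losing the best expert can then be charged against a total of $\ln k$ units of information, over all distance scales at once.

## 2. A Constant Ratio with Few Leaves

It suffices to construct random trees. If every set of $k$ experts has a random tree with ratio $\alpha$ and at most $L$ leaves in expectation, then
$$\mathrm{price}(k,3L)\le1+3(\alpha-1).\tag{1}$$
This follows from Markov's inequality, applied to the number of leaves and to the excess loss, which is nonnegative.

Both of our constructions first build a *list tree*, whose leaves carry short lists of experts, by the following scheme.

Fix a quota $Q>0$. At each node, every expert that is still *alive* has an accumulated penalty, which is $0$ at the root, and a weight $w(f)=e^{-\text{penalty}}$. Let $W$ be the total weight of the alive experts, and let $\lambda=w/W$.

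A node with at most one alive expert is a leaf. At any other node, a rule draws a random question and specifies a nonnegative penalty for each expert under each answer. In each child, the experts whose accumulated penalty exceeds $Q$ are dropped. Nodes are expanded in breadth-first order with fresh randomness. We call a node *nonempty* if it has an alive expert.

The root is a *checkpoint*. So is any nonempty node whose total weight is at most $2/3$ of that at the last checkpoint above it. Each checkpoint *nominates* one element of $F$. The list at a leaf consists of the nominees on its path and its alive expert, if there is one.

Since $e^{-Q}\le W\le k$ at nonempty nodes, every list has length at most
$$2+3(\ln k+Q).\tag{2}$$
Weights never increase along a path. So if $\lambda_0$ is the distribution at the latest checkpoint, then at every nonempty node
$$\lambda(f)\le\tfrac32\lambda_0(f)\quad\text{for all }f.\tag{3}$$

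To analyze a user $g$, we fix a nearest expert $f_*$ and put $r=d(g,F)$. Let $\Phi_t=\ln(W/w(f_*))$ after $t$ steps along the path of $g$. In a step that drops $f_*$, we evaluate $\Phi$ just before the drop. Then $\Phi_0=\ln k$ and $\Phi_t\ge0$, and dropping other experts only lowers $\Phi$.

Write $\mathbf E_t$ for expectation given the first $t$ steps. Let $t_*$ be a stopping time that comes no later than the arrival at a leaf or the drop of $f_*$. Let $Y_t\ge0$ be determined by the first $t$ steps. Telescoping gives
$$\mathbf E_t[\Phi_{t+1}-\Phi_t]\le-Y_t\ \text{ for all }t<t_*\quad\Longrightarrow\quad\mathbf E\sum_{t<t_*}Y_t\le\ln k.\tag{4}$$

Each rule is described after moving the origin to a point that depends on the node. For $\theta\ne0$, the answer to the question $(x,\theta)$ is a *hit* if $g(x)/\theta>1$, and a *miss* otherwise. Our thresholds have densities, so we ignore the event that a threshold equals a given rating.

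### 2.1. Algorithm

Choose $\gamma\in(0,1]$, and set $\sigma=\gamma/4000$ and $Q=\gamma\ln k$.

At a checkpoint, the *anchor* is a coordinatewise median of $\lambda$, and the nominee is an element of $F$ nearest to the anchor. Other nodes keep the anchor of their latest checkpoint. Take the anchor as the origin, and define
$$\tau(x,\theta)=\lambda\{f:f(x)/\theta>1\},\qquad J(x,\theta)=\ln\frac1{\tau(x,\theta/2)},\qquad b(x,\theta)=\frac{\sigma|\theta|}{J(x,\theta)},$$
with $b=0$ when $J=\infty$. Let $Z=\sum_x\int b(x,\theta)\,d\theta$. This is finite, and it is positive when at least two experts are alive.

Draw $(x,\theta)$ with density $b/Z$, which is piecewise linear and so is easy to sample. An expert whose rating agrees with the answer receives no penalty. Any other expert $f$ receives the penalty
$$\frac{|\theta-f(x)|}{b(x,\theta)}.$$
Call the resulting list tree $A_{F,\gamma}$.

### 2.2. Analysis

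By (3), the experts strictly on one side of the anchor in a given coordinate have mass at most $3/4$. Hence $J\ge\ln(4/3)>1/4$. Also, $J$ is nondecreasing in $|\theta|$ on each half-line. So, on each half-line,
$$b/|\theta|\ \text{ is nonincreasing in }|\theta|\ \text{ and is at most }4\sigma.\tag{5}$$

Let $UW$ and $U'W$ be the total weights after a hit and after a miss, before any expert is dropped. The experts beyond $\theta/2$ have mass $e^{-J}$, and a hit penalizes each of the others by at least $J/(2\sigma)$. Since $J\ge1/4$ and $\sigma\le1/4000$,
$$U\le e^{-J}+e^{-J/(2\sigma)}\le e^{-J/2}.\tag{6}$$

We begin with the size of the tree.

**LEMMA 1.** *The expected number of leaves of $A_{F,\gamma}$ is at most $16k^{1+3\gamma}$. Each user answers at most $16k(Q+1)$ questions in expectation.*

**Proof:** We first show that, at each internal node,
$$\mathbf E\big[U^{1+\gamma}+U'^{\,1+\gamma}\big]\le1.\tag{7}$$
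Each expert keeps its full weight in one child and is discounted in the other. Therefore $U+U'=1+\mathbf E_{f\sim\lambda}e^{-|\theta-f(x)|/b}$. We also have $U'\le1$ and $U\ge\tau(x,\theta)$, and (6) gives $U^\gamma\le e^{-\gamma/8}\le1-\gamma/10$. Thus
$$U^{1+\gamma}+U'^{\,1+\gamma}-1\le\mathbf E_{f\sim\lambda}e^{-|\theta-f(x)|/b}-\frac\gamma{10}\tau(x,\theta).\tag{8}$$

Fix $x$ and omit it from the notation. Consider $\theta>0$; the other half-line is symmetric. Write $c=f(x)$ for $f\sim\lambda$, and let
$$G=\int_0^\infty b(\theta)\tau(\theta)\,d\theta=\mathbf E_c\int_0^{\max(c,0)}b(\theta)\,d\theta.$$
We bound $\mathbf E_c\int_0^\infty b\,e^{-|\theta-c|/b}\,d\theta$ by splitting it into three ranges. We use $e^{-a}\le1/a$ for $a>0$.

1. If $\theta\ge2c$, then
$$e^{-|\theta-c|/b}\le e^{-J/(2\sigma)}\le e^{-J}e^{-1/(16\sigma)}\le16\sigma\,\tau(\theta/2).$$
By (5), $\int b(\theta)\tau(\theta/2)\,d\theta=2\int b(2\theta)\tau(\theta)\,d\theta\le4G$. This range contributes at most $64\sigma G$.

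2. If $\theta\le c/2$, then $e^{-|\theta-c|/b}\le e^{-\theta/b}\le4\sigma$. This range contributes at most $4\sigma G$.

3. If $c/2<\theta<2c$, then (5) gives $b(\theta)\le4b(c/2)$ and $b(\theta)\le8\sigma c$. The integral over this range is therefore at most $64\sigma c\,b(c/2)$. By (5) again, $\int_0^{c/2}b\ge c\,b(c/2)/4$. This range contributes at most $256\sigma G$.

The total is at most $324\sigma G\le\gamma G/10$. Integrating (8) against $b/Z$ proves (7).

By (7), the sum of $W^{1+\gamma}$ over the current leaves of the growing tree has expectation at most $k^{1+\gamma}$ at all times. A nonempty node has $W\ge k^{-\gamma}$. So the expected number of nonempty current leaves is always at most $k^{(1+\gamma)^2}\le k^{1+3\gamma}$.

To count all the leaves, condition on the item and the half-line of a question, say the positive one. Let $u>0$ be the largest alive rating of that item. Then $b$ is supported on $(0,2u)$ and satisfies $b(4\theta)\le4b(\theta)$. Hence $\theta\le u/2$ with probability at least $1/16$. Call such a question *central*.

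Some alive expert has rating at most $0$, and a miss does not penalize it. So the miss child is always nonempty. After a central question, the hit child is also nonempty, since it contains the expert with rating $u$. Thus the number of nonempty current leaves never falls, and each expansion raises it with probability at least $1/16$. The expected number of expansions is therefore at most $16(k^{1+3\gamma}-1)$, which proves the first claim.

Either answer to a central question penalizes one of those two experts by at least $\theta/b\ge1$. An expert can receive at most $Q+1$ such penalties along a path. So a path has at most $k(Q+1)$ central questions, and the second claim follows. □

The next lemma is the key step. The nearest expert may well be dropped, but on average this happens only after some anchor has come close to it.

**LEMMA 2.** *For every user $g$, the best expert on the list that $g$ reaches in $A_{F,\gamma}$ has expected loss $O(\gamma^{-2})\,d(g,F)$.*

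**Proof:** Consider an internal node, reached after $t$ steps, at which $f_*$ is alive. Let $R_t$ be the squared distance from $f_*$ to the anchor, let $Z_t$ be the value of $Z$, and let $\pi_t$ be the penalty that $f_*$ receives there.

A penalty arises only when $\theta$ lies between $f_*(x)$ and $g(x)$. The factor $b$ in the density cancels the factor $1/b$ in the penalty, so
$$\mathbf E_t\,\pi_t\le\frac1{Z_t}\sum_x\frac{(g(x)-f_*(x))^2}2=\frac r{2Z_t}.\tag{9}$$

Next we bound the expected decrease of $\ln W$. Suppose that $|g(x)-f_*(x)|\le|f_*(x)|/2$. Then every $\theta$ strictly between $0$ and $f_*(x)/2$ has $b>0$ and produces a hit. By (6), a hit lowers $\ln W$ by at least $J/2$. Such an item therefore contributes at least
$$\frac1{Z_t}\int_0^{|f_*(x)|/2}\frac{\sigma\theta}2\,d\theta=\frac{\sigma f_*(x)^2}{16Z_t}.$$
On the remaining items, the values $f_*(x)^2$ sum to at most $4r$. Since $W$ never increases,
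$$\mathbf E_t[\Phi_{t+1}-\Phi_t]\le\frac1{Z_t}\Big(\frac r2-\frac{\sigma(R_t-4r)}{16}\Big)\le\frac1{Z_t}\Big(r-\frac{\sigma R_t}{16}\Big).$$

Let $t_*$ be the first time at which $f_*$ has been dropped, or a leaf is reached, or $R_t\le32r/\sigma$. By Lemma 1, $t_*$ is almost surely finite. For $t<t_*$, the last bound is at most $-\sigma R_t/(32Z_t)$. So (4) and (9) give
$$\mathbf E\sum_{t<t_*}R_t\pi_t\le\frac r2\,\mathbf E\sum_{t<t_*}\frac{R_t}{Z_t}\le\frac{16r\ln k}\sigma.\tag{10}$$

If $f_*$ has been dropped at time $t_*$, then $\sum_{t<t_*}\pi_t>Q$, and hence
$$\min_{t<t_*}R_t\le\frac1Q\sum_{t<t_*}R_t\pi_t.$$
Otherwise, either $f_*$ is the alive expert at the leaf, and so is on the list, or $R_{t_*}\le32r/\sigma$.

The nominee $h$ for an anchor at squared distance $R$ from $f_*$ satisfies $\|h-f_*\|\le2\sqrt R$. Hence $d(g,h)\le2r+8R$. By (10), the expected loss of the best listed expert is at most
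$$2r+8\Big(\frac{32r}\sigma+\frac{16r\ln k}{\sigma Q}\Big)=O(r/\gamma^2).\qquad\square$$

Once a list is very short, we can afford to compare its members directly.

**LEMMA 3.** *For any $j$ experts and any $\epsilon\in(0,1]$, there is a random threshold tree with ratio $1+\epsilon$ and depth $O(j^4/\epsilon^3)$.*

**Proof:** First consider two experts $f$ and $f'$, scaled so that $d(f,f')=1$. Draw $x$ with probability $(f'(x)-f(x))^2$, and let
$$\xi=\frac{g(x)-f(x)}{f'(x)-f(x)}.$$
Let $K=\lceil640/\epsilon^3\rceil$, and let $\tilde\xi$ be a multiple of $1/K$ in $[-K,K+1]$ that is nearest to $\xi$. Binary search finds $\tilde\xi$ with $O(\log K)$ threshold questions. Average $N=\lceil1024/\epsilon^2\rceil$ independent copies of $\tilde\xi$. Output $f$ if the average is below $1/2$, and $f'$ otherwise.

The analysis is symmetric, so assume that $f$ is the nearer expert. Put $v=d(g,f)$ and $\Delta=d(g,f')-v$. Then $\Delta=1-2\mathbf E\xi$ and $\mathbf E\xi^2\le v$.

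If $\Delta\le\epsilon v$, either output is good enough, so assume that $\Delta>\epsilon v$. Together with $|\Delta-1|\le2\sqrt v$, this implies $v\le9/\epsilon^2$ and $\Delta\ge\epsilon/16$.

Since $|\tilde\xi-\xi|\le(1+\xi^2)/K$, rounding changes the mean by at most $\epsilon/64\le\Delta/4$. Thus $\mathbf E\tilde\xi\le1/2-\Delta/4$. Also $|\tilde\xi|\le2|\xi|$, because $0$ is a grid point. By Chebyshev's inequality, $f'$ is output with probability at most $64v/(N\Delta^2)$. The expected excess loss is at most $64v/(N\Delta)\le\epsilon v$, and the depth is $O(\epsilon^{-3})$.

For $j$ experts, compare each in turn with the current winner, using accuracy $\epsilon/(2j)$ and fresh randomness. By induction, the ratio is at most $(1+\epsilon/(2j))^j\le1+\epsilon$. □

**THEOREM 4.** *For every finite $X$, every set $F$ of $k\ge2$ experts, and every $D$ with $2\le D\le k$, there is a random threshold tree with ratio*
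$$O\big((\log k/\log D)^2\big)$$
*and $O(kD\log^5k)$ leaves in expectation. Each user answers $O(k\log k)$ questions in expectation.*

**Proof:** Build $A_{F,\gamma}$ with $\gamma=\ln D/(3\ln k)$. It has at most $16kD$ leaves in expectation. By (2), its lists have length at most $k_1=2+6\ln k$.

Replace each leaf by $A_{F',1}$, where $F'$ is its list, unless that list has only one member. This multiplies the expected size by $O(k_1^4)$, and leaves lists of length at most $k_2=2+6\ln k_1$. Doing the same again costs a factor $O(k_2^4)$, and leaves lists of length at most $k_3=2+6\ln k_2$. Finally, apply Lemma 3 with $\epsilon=1$, at the cost of a factor $2^{O(k_3^4)}$. The product of these three factors is $O(\log^5k)$.

By Lemma 2, the first stage multiplies the expected loss of the best available expert by $O(\gamma^{-2})$. By Lemmas 2 and 3, each later stage multiplies it by $O(1)$. The bound on the number of questions follows from Lemmas 1 and 3. □

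### 2.3. A matching lower bound

The following bound allows leaves to be labeled by arbitrary vectors. The optimal $k$-means cost is at most the cost of $F$, so the bound also holds relative to that optimum.

**THEOREM 5.** *For all large $k$ and $2\le D\le k^{1/2000}$, there are a set $F$ of $k$ experts and a population with the following property. Every threshold tree with at most $kD$ leaves, even with arbitrary vectors as labels, has average loss $\Omega((\log k/\log D)^2)$ times the average of $d(g,F)$, which is positive.*

**Proof:** Put $N=\log_2D+9$ and $q=\lfloor(\log_2k)/(8N)\rfloor$. Then $q\ge25$ and $q=\Theta(\log k/\log D)$. Let $|X|=n=\lceil C\ln k\rceil$ for a large constant $C$.

Draw $k$ experts independently and uniformly from $\{1,\dots,q\}^X$. A user is formed by choosing a uniformly random *source* $f\in F$ and adding $\pm1/2$ to each rating, with independent fair signs. Thus $d(g,F)=n/4$.

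The expected squared difference between two experts on an item is $(q^2-1)/6$. By Hoeffding's inequality, with probability at least $0.9$ all pairs of experts are at Euclidean distance at least $q\sqrt n/3$. In that case, the label of a leaf is at distance less than $q\sqrt n/6$ from at most one expert, which we call the *owner* of the leaf.

A user whose source does not own the leaf reached has loss at least $(q/6-1/2)^2n\ge q^2n/49$. So it suffices to choose $F$ such that, in every tree with at most $kD$ leaves, the source owns the leaf reached with probability at most $1/2$.

All users lie on the grid $\{1/2,3/2,\dots,q+1/2\}^X$. We may assume that all thresholds are integers, and that both answers to each question are possible for grid points that reach it. Call a question $(x,\theta)$ a *tie* for $f$ if $f(x)=\theta$. The ties on a path involve distinct items, and each of them fixes one fair sign. Hence a user with source $f$ follows a given path with $j$ ties with probability at most $2^{-j}$. Summing over the leaves,
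$$\Pr[\text{the source owns the leaf and the path has at least }N\text{ ties}]\le\frac{kD\,2^{-N}}k=2^{-9}.\tag{11}$$

Let $\mu$ be the distribution of a user whose source is uniform on all of $\{1,\dots,q\}^X$. It is a product measure, and each grid value of an item has probability at least $1/(2q)$. Call a node *small* if the box of users who reach it has measure at most $k^{-1/2}$. At most $\sqrt k$ leaves are not small, so the source owns one of them with probability at most $k^{-1/2}$.

It remains to treat small leaves reached with fewer than $N$ ties. Cut each path at its first small node, and call the result the *top* of the tree. Every terminal node of the top has measure at least $k^{-1/2}/(2q)$, so the top has at most $4q\sqrt k$ nodes. Consequently, there are at most $(nq+2)^{4q\sqrt k}=e^{o(k)}$ possible tops.

Fix a top. Draw the source $f$ uniformly from $\{1,\dots,q\}^X$, and condition on the user reaching a given small terminal node, with box $\prod_xI_x$. The pairs $(f(x),g(x))$ remain independent across items. Let $\mu_x$ be the measure of $I_x$.

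If $x$ was asked about on the path, then some threshold $\theta$ on the path is adjacent to an end value of $I_x$. The event that $f(x)=\theta$ and $g(x)$ is this end value has unconditional probability $1/(2q)$. So $x$ supplies a tie with conditional probability at least
$$\frac1{2q\mu_x}\ge\frac{\log_2(1/\mu_x)}{2q}.$$
The number of ties is therefore a sum of independent indicators with mean at least $(\log_2k)/(4q)\ge2N$. By the Chernoff bound, it is below $N$ with probability at most $e^{-N/4}<0.1$.

Let $\varphi(f)$ be the probability that a user with source $f$ reaches a small terminal node of this top with fewer than $N$ ties. We have shown that $\mathbf E\varphi(f)\le0.1$. By Hoeffding's inequality, the average of $\varphi$ over our $k$ random experts exceeds $0.2$ with probability at most $e^{-k/50}$.

A union bound gives a set $F$ that has the required separation, and for which this average is at most $0.2$ for every top. Together with (11), this shows that in every tree with at most $kD$ leaves, the source owns the leaf reached with probability at most $2^{-9}+k^{-1/2}+0.2<1/2$. □

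**COROLLARY 6.** *For all large $k$ and $\log^{12}k\le D\le k$,*
$$\mathrm{price}(k,kD)=\Theta\big((\log k/\log D)^2\big).$$
*Moreover, $\mathrm{price}(k,2k)=\Omega(\log^2k)$.*

**Proof:** For the upper bound, apply Theorem 4 with $\sqrt D$ in place of $D$, and then apply (1). The lower bounds follow from Theorem 5 when $D\le k^{1/2000}$. For larger $D$, they follow from the fact that the price is at least $1$. □

## 3. Ratios Close to One

The expert nearest to a good anchor need only be good up to a constant factor. To get a ratio close to one, we use a second rule. Under this rule, the relative weights of the experts track their losses almost without bias, and the nominees are sampled from these weights. The rule succeeds only with constant probability. Repetition makes failure rare, and Theorem 4 limits its cost.

### 3.1. Algorithm

Choose $\epsilon\in(0,1]$, and set
$$\delta=\frac\epsilon{150},\qquad\Lambda=\ln\frac1\delta>5,\qquad\beta=\frac\delta\Lambda,\qquad Q=\frac{272\Lambda\ln k}{\beta\epsilon}.$$
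Thus $Q=O(\epsilon^{-2}\log^2(2/\epsilon)\ln k)$. Each checkpoint nominates an independent sample from its distribution $\lambda$.

At an internal node, take the mean of $\lambda$ as the origin. For each alive expert $f$, define
$$\xi_f(x,\theta)=\begin{cases}f(x)/\theta&\text{if }\delta\le|f(x)/\theta|\le1/\delta,\\0&\text{otherwise.}\end{cases}$$
As functions of $(x,\theta)$, let
$$S=\mathbf E_{f\sim\lambda}\,\xi_f^2,\qquad P=\min(S,1/4),\qquad J=\ln(1/P)>1.$$
Finally, let
$$Z=\delta^{-2}\sum_{f\text{ alive}}\|f\|^2,\qquad a_f=\beta\|f\|^2/Z.$$

Ask $(x,\theta)$ with density $|\theta|/(JZ)$ on the set where $S>0$. The total probability is at most $1$, because $S>0$ requires $|\theta|\le|f(x)|/\delta$ for some alive $f$. With the remaining probability, take an *idle* step, which asks nothing and has a single child. Idle steps are contracted at the end.

To sample a step, choose $(f,x)$ with probability proportional to $f(x)^2$. Then choose $\theta$ with density proportional to $|\theta|$ on $|\theta|\le|f(x)|/\delta$. If $S>0$, accept it with probability $1/(Jm)$, where $m$ is the number of alive experts whose ranges for $x$ contain $\theta$. If it is not accepted, the step is idle.

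The step multiplies the weight of $f$ by $e^{-a_f}$, and also by
$$\begin{cases}P\,e^{2\beta J\xi_f}&\text{after a hit,}\\1-2P&\text{after a miss,}\\1&\text{after an idle step.}\end{cases}$$
We have
$$|2\beta J\xi_f|\le2J/\Lambda\le J/2,\tag{12}$$
so all the multipliers are at most $1$, and all the penalties are nonnegative. Call the resulting list tree $B_{F,\epsilon}$.

### 3.2. Analysis

**LEMMA 7.** *The construction of $B_{F,\epsilon}$ takes at most $4ke^Q/(\beta\delta^2)$ steps in all, and at most $k(Q+1)/(\beta\delta^2)$ steps along any path.*

**Proof:** We claim that $\mathbf E_\lambda e^{2\beta J\xi_f}\le2$. If $P=1/4$, this follows from (12). Otherwise $S=e^{-J}$. Since $|\xi_f|\le\xi_f^2/\delta$, we have $|2\beta J\xi_f|\le J\xi_f^2/2$. With (12), this gives
$$\mathbf E_\lambda e^{2\beta J\xi_f}\le1+e^{J/2}\cdot\frac{JS}2=1+\frac J2e^{-J/2}\le2.$$

So, before the factors $e^{-a_f}$ are applied, the children have total weight at most $W$. In the miss child, or the idle child, each expert then has weight at least $e^{-Q}/2$. Since $\sum_fa_f=\beta\delta^2\le1$, the factors $e^{-a_f}$ remove at least $e^{-Q}\beta\delta^2/4$ of weight. The total weight of the current leaves starts at $k$, which gives the first bound.

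Along a path, the terms $a_f$ of any one expert sum to at most $Q+1$. This gives the second bound. □

**LEMMA 8.** *For every user $g$, with probability at least $1/4$, the list that $g$ reaches in $B_{F,\epsilon}$ contains an expert with loss at most $(1+2\epsilon)\,d(g,F)$.*

**Proof:** Consider an internal node at which $f_*$ is alive. Let
$$V=\mathbf E_\lambda\|f\|^2,\qquad\bar d=\mathbf E_\lambda\,d(g,f)=\|g\|^2+V.$$
Then $r\le\bar d$, and $\|f_*\|^2\le2\|g\|^2+2r\le4\bar d$.

Let $H_x$ be the interval between $0$ and $g(x)$. It consists of the thresholds that produce a hit. Direct integration gives
$$\sum_x\int_{H_x}|\theta|\,d\theta=\frac{\|g\|^2}2,\qquad\sum_x\int_{\mathbf R}S\,|\theta|\,d\theta=4\Lambda V.\tag{13}$$

Also, $\int_{H_x}(f(x)/\theta)\,|\theta|\,d\theta=f(x)g(x)$. Replacing $f(x)/\theta$ by $\xi_f$ removes two ranges from this integral. The range $|\theta|<\delta|f(x)|$ contributes at most $\delta f(x)^2$ in absolute value. The range $|\theta|>|f(x)|/\delta$ contributes at most $\delta g(x)^2$.

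Put $z_f=2\beta J\xi_f$ after a hit, and $z_f=0$ otherwise. The factor $J$ cancels the factor $1/J$ in the density. Since $2\langle f,g\rangle-\|f\|^2=\|g\|^2-d(g,f)$, every alive $f$ satisfies
$$\Big|\mathbf E_t[z_f-a_f]-\frac\beta Z\big(\|g\|^2-d(g,f)\big)\Big|\le\frac{2\beta\delta}Z\big(\|f\|^2+\|g\|^2\big).\tag{14}$$

Factors common to all experts do not affect $\Phi$, so
$$\Phi_{t+1}-\Phi_t\le\mathbf E_\lambda\big[e^{z_f-a_f}-1\big]-(z_{f_*}-a_{f_*}).$$
We expand $e^{z-a}-1=(e^z-1)+(e^{-a}-1)+(e^z-1)(e^{-a}-1)$ and use (12) to get
$$e^{z_f-a_f}-1\le(z_f-a_f)+\frac{a_f^2}2+\Big(\frac{z_f^2e^{J/2}}2+a_f\Big)\mathbf 1[\text{hit}].$$
We bound the contributions of these terms to $\mathbf E_t[\Phi_{t+1}-\Phi_t]$.

1. By (14), the linear terms, including the one for $f_*$, contribute at most
$$\frac\beta Z\Big(r-\bar d+2\delta\big(V+\|f_*\|^2+2\|g\|^2\big)\Big)\le\frac\beta Z\big(r-\bar d+12\delta\bar d\big).$$

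2. Considering the two cases in the definition of $P$ shows that $JSe^{J/2}\le1+3S$. By (13), the terms in $z_f^2$ contribute at most
$$\frac{2\beta^2}Z\sum_x\int_{H_x}(1+3S)|\theta|\,d\theta\le\frac{\beta^2}Z\big(\|g\|^2+24\Lambda V\big)\le\frac{24\beta\delta\bar d}Z.$$

3. We have $a_f\le\beta\delta^2$ and $\mathbf E_\lambda a_f=\beta V/Z$, and a hit has probability at most $\|g\|^2/(2Z)$. So the remaining terms contribute at most $\beta\delta\bar d/Z$.

Call a nonempty node *good* if $\bar d\le(1+\epsilon)r$. At a node that is not good, $\bar d-r\ge\epsilon\bar d/2$. Since $37\delta\le\epsilon/4$, at such a node
$$\mathbf E_t[\Phi_{t+1}-\Phi_t]\le-\frac{\beta\epsilon\,\bar d}{4Z}.\tag{15}$$

The penalty $\pi_t$ of $f_*$ is $a_{f_*}$, plus at most $3J/2$ after a hit, plus $-\ln(1-2P)\le4S$ after a miss. By (13),
$$\mathbf E_t\,\pi_t\le\frac1Z\Big(4\beta\bar d+\frac34\|g\|^2+16\Lambda V\Big)\le\frac{17\Lambda\bar d}Z.\tag{16}$$

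Let $t_*$ be the first time at which $f_*$ has been dropped or the node is good. A leaf at which $f_*$ is alive is good, so $t_*$ is well defined. By (4), (15) and (16),
$$\mathbf E\sum_{t<t_*}\pi_t\le\frac{68\Lambda\ln k}{\beta\epsilon}=\frac Q4.$$
By Markov's inequality, $g$ reaches a good node with probability at least $3/4$.

Every expert has loss at least $r$. So at a good node, the experts with loss at most $(1+2\epsilon)r$ have mass at least $1/2$. By (3), they have mass at least $1/3$ at the latest checkpoint. The nominees do not affect the growth of the tree, so that checkpoint nominates such an expert with conditional probability at least $1/3$. □

We can now prove the main theorem of this section.

**THEOREM 9.** *For every $\epsilon\in(0,1]$ there is a $k_0$ with the following property. For every finite $X$ and every set $F$ of $k\ge k_0$ experts, there is a random threshold tree with ratio $1+\epsilon$ and*
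$$k^{O(\epsilon^{-2}\log^3(2/\epsilon))}$$
*leaves in expectation. Each user answers $O_\epsilon(k\log k)$ questions in expectation.*

**Proof:** We build the tree in four stages, with independent randomness. Let $s=\lceil4\ln(2/\epsilon)\rceil$.

1. Run $s$ copies of $B_{F,\epsilon}$ in succession, and let $F_1$ be the union of their lists. By (2), $|F_1|=O_\epsilon(\log k)$.
2. Do the same with $F_1$ in place of $F$, obtaining a list $F_2$ of length $O_\epsilon(\log\log k)$. If $F_1$ has one member, let $F_2=F_1$.
3. Run the tree of Theorem 4 for $F$ with $D=k$, and add its output to $F_2$. This tree has ratio at most an absolute constant $C$.
4. Apply Lemma 3 to the resulting list.

By Lemma 8, each of the first two stages increases the loss of the best available expert by a factor of at most $1+2\epsilon$, except with probability $(3/4)^s\le\epsilon/2$. The output of the third stage is independent of these failures. Hence the final expected loss is at most
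$$(1+\epsilon)\big((1+2\epsilon)^2+C\epsilon\big)\,d(g,F)=(1+O(\epsilon))\,d(g,F).$$

By Lemma 7, each of the first two stages multiplies the number of leaves by at most
$$\Big(1+\frac{4ke^Q}{\beta\delta^2}\Big)^s=k^{O(\epsilon^{-2}\log^3(2/\epsilon))}.$$
The third stage contributes an expected factor of $O(k^2\log^5k)$. The fourth contributes $\exp(O_\epsilon((\log\log k)^4))$, which is at most $k$ for large $k$.

The bound on the number of questions follows from Lemma 7, Theorem 4 and Lemma 3. Dividing $\epsilon$ by a constant completes the proof. □

Take $F$ to be an optimal set of $k$-means centers and apply (1). It follows that, for fixed $\epsilon$ and large $k$, every finite data set in any dimension has a partition into at most $k$ clusters whose $k$-means cost is within a factor $1+\epsilon$ of the optimum, and which is computed by a threshold tree of size polynomial in $k$.

### 3.3. The dependence on $\epsilon$

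A standard information argument shows that the exponent in Theorem 9 is nearly optimal. Here the leaves are labeled by elements of $F$, as in the definition of the price.

**THEOREM 10.** *If $k\ge16$, $0<\epsilon\le1/8$ and $\mathrm{price}(k,L)\le1+\epsilon$, then $L\ge k^{1/(64\epsilon^2)}$.*

**Proof:** Let $F$ consist of $k$ pairwise orthogonal vectors in $\{-1,1\}^n$, where $n$ is a large power of two. A user chooses a uniformly random source $f\in F$. Independently for each item, the user takes $g(x)=f(x)$ with probability $(1+4\epsilon)/2$, and $g(x)=-f(x)$ otherwise.

As $n$ grows, $d(g,f)/n$ converges in mean to $2(1-4\epsilon)$. For each of the other $k-1$ experts $f'$, the value $d(g,f')/n$ converges in mean to $2$. So for large $n$, any tree whose average loss is within a factor $1+\epsilon$ of the average of $d(g,F)$ must output the source with probability greater than $1/2$.

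Let $v$ be the leaf reached in such a tree. Measuring information in bits, Fano's inequality gives
$$I(f;v)\ge\tfrac12\log_2k-1\ge\tfrac14\log_2k.$$

We may assume that every question reveals a rating not yet seen on its path. Given the source and the earlier answers, each answer then has entropy at least $1-16\epsilon^2$, since the binary entropy of $p$ is at least $4p(1-p)$. The expected number of questions is at least $H(v)$, so $H(v\mid f)\ge(1-16\epsilon^2)H(v)$. Therefore
$$I(f;v)\le16\epsilon^2H(v)\le16\epsilon^2\log_2L.$$
Combining the two bounds proves the theorem. □

## 4. Conclusion

We have shown that threshold trees of polynomial size find, in expectation, a nearly best expert under squared loss. We have also determined the best ratio up to a constant factor for every size from $k\log^{12}k$ to $k^2$. Several questions remain.

With $2k$ leaves, the price lies between $\Omega(\log^2k)$ and the bound $O(\log^2k\log\log k)$ of Makarychev and Shan. Our construction does not reach this range, because choosing among the nominees multiplies the size by a polylogarithmic factor. Does the formula of Corollary 6 hold for all $2\le D\le k$?

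Can the factor $\log^3(2/\epsilon)$ be removed from the exponent in Theorem 9?

Dasgupta, Lee and Long allowed an arbitrary metric on the ratings. What ratio can trees of polynomial size achieve in that generality, if a question may test any property of a single rating?
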